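# A Globally Convergent Monte-Carlo Policy Improvement Rule for Ergodic Partially Observable Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy improvement under partial observability is usually regarded as a local method, since the average reward can have many local maxima. We show that one of the simplest improvement rules is global. The learner follows its policy for $n$ steps and credits each action with the returns, discounted by $\gamma$, that followed it. It adds one imaginary visit per action and makes the new probabilities proportional to the credits. There is no step size and no added noise.

We assume a finite environment that is ergodic under every memoryless policy, with positive bounded rewards. Let $n$ grow as a fractional power of the number of updates, and let $n(1-\gamma)$ increase to infinity more slowly than the logarithm of time. We prove that the reward per step along a single trajectory then converges almost surely to the global maximum over stochastic memoryless policies. If $n(1-\gamma)$ is instead any fixed multiple of the logarithm, the rule fails in some environment. The guaranteed convergence is slow, as it is for simulated annealing. The result extends to teams of independent learners and to learners with a finite noisy memory.

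## 1 INTRODUCTION

A learner in a partially observable Markov decision problem (POMDP) may try to act well without estimating the hidden state. Its best memoryless policy is then in general stochastic (Singh, Jaakkola, & Jordan, 1994). Jaakkola, Singh, and Jordan (1995) showed how to search among such policies. They estimated action values by Monte-Carlo averages with a discount factor tending to one, and proved that these values determine the first-order change in the average reward.

Their method became a model for policy gradient algorithms (Baxter & Bartlett, 2001; Kar et al., 2026). General guarantees for such algorithms concern stationary points of first or second order (Mu & Klabjan, 2024), and POMDPs can have many local maxima (Anderson & Montúfar, 2026). Global guarantees have required other devices:

- identifying a model under rank conditions and calling a planning oracle (Azizzadenesheli, Lazaric, & Anandkumar, 2016);
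- exploring exhaustively (Even-Dar, Kakade, & Mansour, 2005);
- adding noise of a prescribed form (Gelfand & Mitter, 1991; Thathachar & Phansalkar, 1995).

The sampling error of a stochastic gradient method does not in general serve as such noise. It varies from place to place, and the method may favor a maximum that is not global (Azizian, Iutzeler, Malick, & Mertikopoulos, 2024).

We show that for one classical rule, combined with the Monte-Carlo evaluation of Jaakkola et al., the sampling error has exactly the form needed to find the global maximum. The rule is the sampled, tabular form of the relative payoff procedure, also called reward-weighted regression (Dayan & Hinton, 1997; Peters & Schaal, 2007; see also Vlassis & Toussaint, 2009). With exact expectations and full observability it is known to converge globally (Štrupl et al., 2022). We know of no earlier global guarantee for it under partial observability.

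The mechanism has precedents. Wright (1937) found that gene frequencies under selection and random sampling have a density proportional to a power of the mean fitness. Celeux and Diebolt (1985) proposed sampling as a way to free the EM algorithm from poor fixed points. Hoffman, Doucet, de Freitas, and Jasra (2007) designed Markov chains that sample policies according to their reward. In a POMDP the frequency of each observation depends on the policy, so Wright's exact formula and the reversibility behind it are not available. We prove that the formula holds up to an error too small to affect which maximum is selected.

## 2 THE LEARNING PROBLEM

There are finitely many hidden states, finitely many messages and $A$ actions. At step $t$ a message $m_t$ is drawn from $P(m|s_t)$, and the learner draws $a_t$ from $\pi(a|m_t)$. The reward $r_t$ and the next state are then drawn from a distribution that depends on $(s_t,a_t)$. The learner knows only the sets of messages and actions, and the state is never reset. We write $\Pi$ for the set of policies $\pi$, a product of simplices, and make two assumptions throughout.

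**(A1)** Under every $\pi\in\Pi$ the states form a chain with a single recurrent class, which is aperiodic, and each message $m$ has positive stationary probability $P_m(\pi)$.

**(A2)** Rewards lie in $[r_0,1]$ for some $r_0>0$.

Rewards with known bounds can be brought to the form (A2) by an affine map. The average reward $R(\pi)$ and the probabilities $P_m(\pi)$ are smooth, positive, rational functions on $\Pi$. We put $R^*=\max_\Pi R$. Constants $C$, and those implied by $O(\cdot)$, may depend on the environment. They do not depend on the policy, the initial state, $n$ or $\gamma$.

Let $\partial_{ma}$ denote the derivative with respect to $\pi(a|m)$, and define

$$\Gamma_m(a,a')=\pi(a|m)\big[1_{a=a'}-\pi(a'|m)\big],\qquad D_{ma}=\sum_{a'}\Gamma_m(a,a')\,\partial_{ma'} .$$

In this notation the policy improvement theorem of Jaakkola et al. reads $D_{ma}R=P_m\,\pi(a|m)[Q(m,a)-V(m)]$.

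## 3 MONTE-CARLO EVALUATION AND THE UPDATE RULE

The learner follows $\pi$ for a batch of $n$ steps. Let $\hat R$ be the mean reward in the batch. The normalized discounted return from step $t$ is

$$W_t=(1-\gamma)\sum_{u=t}^{n}\gamma^{u-t}r_u+\gamma^{n-t+1}\hat R, \tag{1}$$

where rewards beyond the end of the batch have been replaced by $\hat R$. Let $\chi_t(m,a)$ indicate that $(m_t,a_t)=(m,a)$. The new policy is

$$S(m,a)=\hat R+\sum_{t=1}^n\chi_t(m,a)W_t,\qquad \pi'(a|m)=\frac{S(m,a)}{\sum_{a'}S(m,a')} . \tag{2}$$

The first term of $S(m,a)$ is one imaginary visit with an average return. It keeps every action in use.

The rule uses the action values of Jaakkola et al. Let $K(m,a)$ count the visits to $(m,a)$ in the batch, and let $\hat Q(m,a)$ be their Monte-Carlo estimate, the mean over these visits of $\sum_{u\ge t}\gamma^{u-t}(r_u-\hat R)$. Then

$$S(m,a)=\hat R+K(m,a)\big[\hat R+(1-\gamma)\hat Q(m,a)\big].$$

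Only the improvement step differs from theirs.

The trajectory need not be stored. With the traces $z_t=\gamma z_{t-1}+\chi_t$ and $z_0=0$, we have $S=\hat R+(1-\gamma)\sum_t r_tz_t+\gamma\hat Rz_n$. The learner therefore keeps three numbers for each pair $(m,a)$.

The behavior of the rule is governed by the number of discount horizons in a batch. We write

$$b=n(1-\gamma),\qquad \beta=2b-2+\frac{2(1-e^{-b})}{b},$$

so that $2b-2\le\beta\le 2b$.

## 4 A POLICY IMPROVEMENT THEOREM WITH FLUCTUATIONS

Our first result gives both the mean and the covariance of one update.

**Theorem 1** *Let $2\le b\le\sqrt n$ and $d(m,a)=\pi'(a|m)-\pi(a|m)$. Then $d=O(n^{-1/2})$ in each $L^p$ with $p<\infty$, and*

$$E\,d(m,a)=\frac{1}{nP_m}\Big[\frac\beta2D_{ma}\log R+1-A\pi(a|m)-D_{ma}\log P_m\Big]+O(bn^{-3/2}), \tag{3}$$

$$E\,d(m,a)\,d(m',a')=1_{m=m'}\,\frac{\Gamma_m(a,a')}{nP_m}+O(bn^{-3/2}). \tag{4}$$

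All proofs are in the Appendix. The leading term of (3) is $\beta/2$ times the covariance (4) applied to the gradient of $\log R$. A rare message receives a noisier update, but also a proportionally stronger push. The variance of the rewards does not appear, because each return averages many of them.

The same relation between drift and noise holds for a particle in a heat bath at temperature $1/\beta$. The last term of (3), however, need not be a gradient, and it acts over exponentially long times. The next theorem bounds its effect. We write $\nu(g)$ for the mean of $g$ under $\nu$.

**Theorem 2** *For each $b\ge2$ there is a probability measure $\nu_b$ on $\Pi$ with the following properties.*

*(i) Its density is proportional to*

$$R(\pi)^{2b}\;e^{h_b(\pi)}\prod_{m,a}\pi(a|m),\qquad\text{where}\quad \max h_b-\min h_b=O(\sqrt b).$$

*(ii) $\nu_b(R)\ge R^*-O(b^{-1/2})$.*

*(iii) Let $\pi_1,\pi_2,\dots$ be produced by iterating (2) with fixed $n\ge b^2$ and $\gamma=1-b/n$. For every smooth $g$ there is a constant $C_g$ such that, almost surely,*

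$$\limsup_{N\to\infty}\Big|\frac1N\sum_{k\le N}g(\pi_k)-\nu_b(g)\Big|\le \frac{C_g\,e^{Cb}}{\sqrt n}.$$

Thus a learner with suitable constant parameters is already nearly optimal in the long run, wherever it starts.

## 5 THE ALGORITHM

To reach the optimum we lower the temperature gradually. Fix $0<\zeta<1$. Batch $k$ has length $n_k$, where $n_k$ is nondecreasing and $n_k/k^\zeta$ is bounded above and below by positive constants. Its discount factor is $\gamma_k=1-b_k/n_k$, where the $b_k$ are nondecreasing integers with $2\le b_k\le n_k$. Each batch starts in the state where the previous one ended, and is followed by the update (2).

**Theorem 3** *There is a $c_0>0$, depending on the environment and on $\zeta$, with the following property. If $b_k\to\infty$ and $b_k\le c_0\log k$ for large $k$, then from any initial state and policy*

$$\lim_{T\to\infty}\frac1T\sum_{t=1}^Tr_t=R^*\qquad\text{almost surely.}$$

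*If $b_k=\lfloor c_0\log k\rfloor$ for large $k$, the error is almost surely $O((\log T)^{-1/2})$. If instead $b_k$ is eventually a constant $b$, the limit is $\nu_b(R)$, which is less than $R^*$ unless $R$ is constant.*

Any schedule with $b_k\to\infty$ and $b_k=o(\log k)$ therefore works in every environment satisfying (A1) and (A2). An example is $n_k=\lceil4\sqrt k\,\rceil$ and $b_k=2+\lfloor\sqrt{\log k}\rfloor$. It requires no knowledge of the mixing time or of the number of hidden states.

A larger $b_k$ makes the rule local. Call a policy *critical* if $D_{ma}R=0$ for all $m$ and $a$.

**Theorem 4** *Let $c>0$, and suppose that $c\log k\le b_k\le\sqrt{n_k}$ for large $k$.*

*(i) Let $0<R_1<R_2$ satisfy $c\log(R_2/R_1)>1$. Let $\mathcal O$ be a connected component of $\{R>R_1\}$ whose closure contains no critical policy with $R\le R_2$. Given that $\pi_{k_0}\in\mathcal O$ and $R(\pi_{k_0})\ge R_2$, the probability that the policy ever leaves $\mathcal O$ afterwards tends to zero as $k_0\to\infty$.*

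*(ii) There is an environment with one message, two actions and $R^*=1$ in which, from any start, $\limsup_T T^{-1}\sum_{t\le T}r_t\le 3/5$ with positive probability.*

The logarithmic threshold is familiar from simulated annealing (Hajek, 1988). Here it applies to the product of the batch length and $1-\gamma$.

Theorem 3 has two further consequences. First consider a team whose members receive private messages, draw their actions independently and share one reward. Each member applies (2) to its own messages and actions, on a common schedule.

**Corollary 1** *If (A2) holds and (A1) holds for every joint policy, then Theorem 3 holds for the team, with $R^*$ the maximum over joint memoryless policies.*

The members never communicate or observe one another's actions.

Second, give a single learner a register with $J$ values. Its content is appended to the message, and its next content is chosen as part of the action. With probability $\eta>0$ at each step, the register receives a uniformly random value instead. Let $R^{\rm hist}$ be the supremum of the upper limit of the expected reward per step, over all policies that use the whole history of messages and actions.

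**Corollary 2** *Suppose that every transition probability is at least $\rho>0$. Let $J$ be the number of message strings of length less than $L$, and let $b_k\to\infty$ with $b_k=o(\log k)$. Then the reward per step converges almost surely to a limit of at least $R^{\rm hist}-1/(\rho L)-2\eta L$.*

The learner is not told how to use the register.

## 6 CONCLUSIONS

Under (A1) and (A2), a direct Monte-Carlo method can attain the global optimum over stochastic memoryless policies without a model, restarts or added noise. With the discount factor near one, the sampling error of the rule (2) acts as a temperature close to $1/[2n(1-\gamma)]$. The growth of $n(1-\gamma)$ relative to the logarithm of time decides whether the rule is global or local.

The result is not an efficiency guarantee. The proved rate is logarithmic and the constants depend on the environment. Optimizing a stochastic memoryless policy is NP-hard even when the model is known (Vlassis, Littman, & Barber, 2012). The theorems also concern the rule (2) specifically. We make no claim about the greedy and additive improvement steps of Jaakkola et al.

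## APPENDIX

### A. Correlations within a batch

By (A1) and the compactness of $\Pi$ there is a $\theta<1$ with the following property. Given the initial state and steps $1,\dots,t$, the law of the steps from $t+\ell$ onward is within $C\theta^\ell$ of the stationary law in total variation.

For a bounded function $f$ of one step, let $\bar f(\pi)$ be its stationary mean and put $\tilde f_t=f_t-\bar f$. Let $\chi_t(m)=\sum_a\chi_t(m,a)$ and

$$\xi_t(m,a)=\chi_t(m,a)-\chi_t(m)\pi(a|m).$$

Given the past and $(s_t,m_t)$, these variables have mean zero and covariance $1_{m=m'}\chi_t(m)\Gamma_m(a,a')$.

**Lemma 1** *(i) Suppose that all coefficients are at most $w$ in absolute value. In each $L^p$ with $p<\infty$, a linear form $\sum_{t\le n}w_t\tilde f_t$ is $O(w\sqrt n)$ and a bilinear form $\sum_{t,u\le n}w_{tu}\tilde f_t\tilde g_u$ is $O(wn)$.*

*(ii) Suppose that $f$ does not depend on $\pi$. Then $E[\xi_t(m,a)\tilde f_u]$ vanishes for $u<t$, and equals $q_{u-t}+O(\theta^u)$ for $u\ge t$. Here $q_j=O(\theta^j)$ and $\sum_{j\ge0}q_j=D_{ma}\bar f$.*

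*Proof.* (i) Consider a product of $j$ centered factors at times $t_1,\dots,t_j$. For each factor take the distance from its time to the nearest of the other times and $0$. Let $\ell$ be the largest of these distances.

The product has mean $O(\theta^\ell)$. To see this, condition on the steps up to the factor attaining $\ell$. The later factors can then be replaced by a constant, with error $O(\theta^\ell)$. That factor itself has conditional mean $O(\theta^\ell)$ given the earlier ones.

Now group the times, together with $0$, into clusters by linking those within distance $\ell$. Every cluster not containing $0$ has at least two members. Hence at most $C_jn^{j/2}(\ell+1)^j$ tuples have a given value of $\ell$, and the absolute means of all the products sum to $O(n^{j/2})$. For even $p$, apply this with $j=p$ and $j=2p$.

(ii) The case $u<t$ is immediate. For $u\ge t$, the conditional mean of $\xi_t\tilde f_u$ given $s_t$ is $O(\theta^{u-t})$, and the law of $s_t$ is within $C\theta^t$ of the stationary law. This gives the estimates, with $q_j$ the stationary covariance.

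For interior policies $D_{ma}\log\pi(a_t|m_t)=\xi_t(m,a)$. Differentiating the probability of a trajectory therefore gives

$$D_{ma}Ef_u=\sum_{t\le u}E[\xi_t\tilde f_u]=\sum_{j<u}q_j+O(u\theta^u).$$

Both $Ef_u$ and the right side converge uniformly in $\pi$ as $u\to\infty$. This proves the last identity in the interior, and by continuity on all of $\Pi$. □

### B. Proof of Theorem 1

Write $W_t=\sum_u\kappa_{tu}r_u$, where

$$\kappa_{tu}=(1-\gamma)\gamma^{u-t}1_{u\ge t}+\gamma^{n-t+1}/n .$$

The entries are at most $2b/n$ and each row sums to one. The column sums $\kappa_{\cdot u}$ are at most 2 and add up to $n$.

Fix $m$ and $a$, and abbreviate $P=P_m$, $\chi_t=\chi_t(m)$ and $\xi_t=\xi_t(m,a)$. Substituting $W_t=R+\sum_u\kappa_{tu}\tilde r_u$ in (2) gives

$$d(m,a)=\frac{RX+B}{nPR+Y+B'},$$

where

$$\begin{aligned}
X&=\sum_t\xi_t, & B&=\sum_{t,u}\kappa_{tu}\xi_t\tilde r_u+\hat R\,[1-A\pi(a|m)],\\
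Y&=\sum_u\big(R\tilde\chi_u+P\kappa_{\cdot u}\tilde r_u\big),\qquad & B'&=\sum_{t,u}\kappa_{tu}\tilde\chi_t\tilde r_u+A\hat R .
\end{aligned}$$

By Lemma 1(i), $X$ and $Y$ are $O(\sqrt n)$ and $B$ and $B'$ are $O(b)$, in each $L^p$.

Put $x=(RX+B)/(nPR)$ and $y=(Y+B')/(nPR)$. Both are $O(n^{-1/2})$, and $d=x-yd$. Since $|d|\le1$, it follows that $d=O(n^{-1/2})$. Substituting once more gives $d=x-xy+y^2d$. Hence, in each $L^p$,

$$d=\frac{RX+B}{nPR}-\frac{RXY}{(nPR)^2}+O(bn^{-3/2}). \tag{5}$$

In particular $d=X/(nP)+O(b/n)$. The $\xi_t$ are martingale differences and $\sum_tE\chi_t=nP+O(1)$, so (4) follows.

For the mean, note that $EX=0$ and $E\hat R=R+O(1/n)$. For $u\ge t$ we have $|\kappa_{tu}-\kappa_{tt}|\le(u-t)b^2/n^2$. Also

$$\sum_t\kappa_{tt}=b+\frac{\gamma(1-\gamma^n)}{b}=\frac\beta2+1+O(b^2/n).$$

Lemma 1(ii) now gives

$$\begin{aligned}
EB&=(\beta/2+1)\,D_{ma}R+R\,[1-A\pi(a|m)]+O(b^2/n),\\
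E[XY]&=n\,(R\,D_{ma}P+P\,D_{ma}R)+O(1).
\end{aligned}$$

Insert these in (5). Since $b^2/n\le b/\sqrt n$, we obtain (3). □

### C. The limiting operator

Put $U=\log R$ and

$$\mathcal L\phi=\sum_m\frac1{P_m}\Big\{\frac12\sum_{a,a'}\Gamma_m(a,a')\,\partial_{ma}\partial_{ma'}\phi+\sum_a\Big[1-A\pi(a|m)+D_{ma}\Big(\frac\beta2U-\log P_m\Big)\Big]\partial_{ma}\phi\Big\}.$$

Theorem 1 and Taylor's formula give

$$E\phi(\pi')-\phi(\pi)=\frac1n\mathcal L\phi(\pi)+O\big(bn^{-3/2}\|\phi\|_{C^3}\big),\qquad \operatorname{Var}\phi(\pi')=O\big(\|\phi\|_{C^1}^2/n\big). \tag{6}$$

The operator $\mathcal L$ degenerates on the boundary of $\Pi$. We remove the degeneracy by a version of the square-root transformation used in population genetics. Write $\pi(a|m)=|x_{ma}|^2$ with $x_{ma}\in\mathbb R^4$. Then $x$ ranges over a product $\mathcal X$ of unit spheres in $\mathbb R^{4A}$, one for each message. If $\nabla_m$ and $\Delta_m$ denote the gradient and the Laplacian on the sphere of message $m$, then

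$$\langle\nabla_m\pi(a|m),\nabla_m\pi(a'|m)\rangle=4\Gamma_m(a,a'),\qquad \Delta_m\pi(a|m)=8[1-A\pi(a|m)].$$

So on functions of $\pi$ the operator $\mathcal L$ agrees with

$$\sum_m\frac{1}{8P_m}\Big[\Delta_m\phi+\langle\nabla_m(\beta U-2\log P_m),\nabla_m\phi\rangle\Big]
=e^{-\beta U}\operatorname{div}\big(e^{\beta U}\alpha\nabla\phi\big)+\langle\alpha v,\nabla\phi\rangle . \tag{7}$$

Here $\alpha$ multiplies block $m$ by $1/(8P_m)$, and $v$ has blocks $v_m=-\nabla_m\log P_m$. Neither depends on $\beta$. We use (7) to define $\mathcal L$ on all smooth functions on $\mathcal X$, where it is uniformly elliptic.

We need three standard facts.

**(F1)** On a compact connected manifold, consider a second-order elliptic operator with smooth coefficients and no zeroth-order term. It has a unique invariant probability measure $\nu$, whose density is smooth and positive. For smooth $g$, the equation $\mathcal L\phi=g-\nu(g)$ has a smooth solution, unique up to a constant.

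**(F2)** On the unit ball, let $\phi\ge0$ solve a linear uniformly elliptic equation with right side $g$ and with coefficients bounded in $C^j$, $j\ge1$. On the ball of half the radius,

$$\sup\phi\le C(\inf\phi+\|g\|_\infty),$$

and the $C^{j+1}$ norm of $\phi$ there is at most $C(\|\phi\|_\infty+\|g\|_{C^j})$. These are the Harnack and interior Schauder estimates (Gilbarg & Trudinger, 2001, Chapters 6 and 8).

**(F3)** Consider a subset of a fixed Euclidean ball defined by a bounded number of polynomial equations and inequalities of bounded degree. It has a bounded number of connected components, and any two points of a component are joined within it by a curve of bounded length. The bounds do not depend on the coefficients (Yomdin & Comte, 2004, Chapter 4).

Let $\nu$ be the invariant measure of $\mathcal L$ on $\mathcal X$, and define $\nu_b$ as its image on $\Pi$. Let $\mu$ be the probability measure on $\mathcal X$ with density proportional to $e^{\beta U}$, and write $\nu=e^h\mu$. The theory of Freidlin and Wentzell (2012) suggests that $h=o(\beta)$. We prove a quantitative bound directly.

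**Lemma 2** $\ \max h-\min h=O(\sqrt\beta)$.

*Proof.* Invariance of $\nu$ means that, for all $\phi\in C^1$,

$$\int\langle\alpha\nabla\phi,\nabla h-v\rangle\,e^h\,d\mu=0. \tag{8}$$

Equivalently, $f=e^h$ solves $\operatorname{div}\big(e^{\beta U}\alpha(\nabla f-fv)\big)=0$.

*Step 1: a gradient bound.* Divide this equation by $e^{\beta U}$. Its first-order coefficient is then $O(1+\beta|\nabla U|)$. Its zeroth-order coefficient, and the derivatives of both, are $O(\beta)$. Around a point $x$, take a ball whose radius is a small fixed multiple of $1/(\sqrt\beta+\beta|\nabla U(x)|)$, and rescale it to the unit ball. All coefficients become bounded in $C^1$. By (F2),

$$|\nabla h|\le C\big(\sqrt\beta+\beta|\nabla U|\big). \tag{9}$$

*Step 2: where $U$ is nearly flat.* Let

$$Z=\{x:\ \beta|\nabla U(x)|^2\le4+2\|\Delta U\|_\infty\}.$$

Since $|\nabla U|^2$ is a fixed rational function, (F3) applies to $Z$ uniformly in $\beta$. By (9), $|\nabla h|\le C\sqrt\beta$ on $Z$. Thus $h(Z)$ is a union of a bounded number of intervals, each of length $O(\sqrt\beta)$.

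*Step 3: the remaining values of $h$.* The range of $h$ is an interval. It therefore suffices to show that $w=O(\sqrt\beta)$ whenever $w\ge1$ and $[y-w,y+w]$ lies in this range and misses $h(Z)$. Put

$$\psi(s)=\Big(1-\frac{(s-y)^2}{w^2}\Big)_+^{\beta},\qquad G=\psi(h).$$

Since $\beta\ge2$, the function $\psi$ is $C^1$, and $|\psi'|\le(2\beta/w)\psi^{1-1/\beta}$.

Apply (8) to $\phi=\Phi(h)$, where $\Phi'(s)=e^{-s}\psi'(s)^2$. This gives

$$\int\psi'(h)^2\langle\alpha\nabla h,\nabla h\rangle\,d\mu=\int\psi'(h)^2\langle\alpha\nabla h,v\rangle\,d\mu .$$

By the Cauchy–Schwarz inequality, the boundedness of $v$ and Jensen's inequality,

$$\int|\nabla G|^2d\mu\le C\int\psi'(h)^2d\mu\le\frac{C\beta^2}{w^2}\Big(\int G^2d\mu\Big)^{1-1/\beta}. \tag{10}$$

For a lower bound, expand $\int|\nabla G+\frac\beta2G\nabla U|^2d\mu\ge0$ and integrate by parts. Since $G$ vanishes on $Z$,

$$\int|\nabla G|^2d\mu\ge\int\Big(\frac{\beta^2}4|\nabla U|^2+\frac\beta2\Delta U\Big)G^2d\mu\ge\beta\int G^2d\mu . \tag{11}$$

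Together, (10) and (11) give $w^2\le C\beta\,(\int G^2d\mu)^{-1/\beta}$.

By (9), $|\nabla h|\le C\beta$ everywhere. Hence $G\ge(3/4)^\beta$ on a ball of radius $1/(C\beta)$ around a point where $h=y$. This ball has $\mu$-measure at least $e^{-C\beta}$, so $\int G^2d\mu\ge e^{-C\beta}$. It follows that $w^2\le C\beta$. □

**Lemma 3** *For smooth $g$ on $\Pi$ there is a $\phi\in C^3(\Pi)$ with $\mathcal L\phi=g-\nu_b(g)$ and $\|\phi\|_{C^3}\le C_ge^{Cb}$.*

*Proof.* Take the solution on $\mathcal X$ given by (F1), normalized to have minimum zero. On balls whose radius is a small multiple of $1/\beta$, the rescaled coefficients are bounded in $C^5$. Every point is linked to a minimum point by a chain of $O(\beta)$ such balls. Applying the Harnack inequality along the chain gives $\sup\phi\le C_ge^{C\beta}$. The Schauder estimate then gives a bound of the same form in $C^6(\mathcal X)$.

By uniqueness, the solution is invariant under orthogonal transformations of each $x_{ma}$. It is therefore a function $\phi$ of $\pi$. We transfer the bound by the argument of Whitney (1943).

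Restrict each $x_{ma}$ to one coordinate axis. Extend the resulting function so that it is homogeneous of degree zero in each block, and multiply by a radial cutoff in each block. We obtain a smooth function $F$ on a Euclidean space, even in each coordinate, and we extend $\phi$ by $\phi(x_1^2,x_2^2,\dots)=F(x)$. Then

$$\partial_i\phi(x_1^2,x_2^2,\dots)=\frac{\partial_iF(x)}{2x_i}=\frac12\int_0^1(\partial_i^2F)(x_1,\dots,tx_i,\dots)\,dt .$$

The right side is again even in each coordinate. Three applications give $\|\phi\|_{C^3}\le C\|F\|_{C^6}$. □

### D. Proofs of Theorems 2 and 3

We use the Poisson equation to control time averages, as in the numerical analysis of diffusions (Mattingly, Stuart, & Tretyakov, 2010).

*Proof of Theorem 2.* By the uniqueness of $\nu$, the function $h$ depends only on $\pi$. The uniform measure on $\mathcal X$ has an image on $\Pi$ with density proportional to $\prod\pi(a|m)$. Part (i) follows from Lemma 2, with $h_b=h+(\beta-2b)U$.

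Since $\mu$ and $\nu$ are both probability measures, $h$ vanishes somewhere, and so $|h|\le C\sqrt\beta$. Put $U^*=\log R^*$. Since $U$ is Lipschitz, $\int e^{\beta(U-U^*)}dx\ge\beta^{-C}$. Therefore

$$\nu\{U\le U^*-y\}\le \exp(C\sqrt\beta-\beta y)\qquad(y\ge0).$$

Integrating over $y$, with the trivial bound 1 for small $y$, gives $\nu(U^*-U)=O(\beta^{-1/2})$. Part (ii) follows because $R^*-R\le U^*-U$.

For (iii), take $\phi$ from Lemma 3. By (6),

$$g(\pi_k)-\nu_b(g)=n\,[\phi(\pi_{k+1})-\phi(\pi_k)]-e_k+O\big(C_g\,be^{Cb}n^{-1/2}\big),$$

where the $e_k$ are bounded martingale differences. The first term telescopes, and the average of the $e_k$ tends to zero almost surely. □

*Proof of Theorem 3.* Let $\delta=\min(\zeta,1-\zeta)/10$. Let $\phi_k$ be the function of Lemma 3 for $g=R$ and $b=b_k$. Choose $c_0$ so small that $b_k\le c_0\log k$ implies $b_k\|\phi_k\|_{C^3}=O(k^\delta)$. For large $k$ we have $b_k\le\sqrt{n_k}$, and (6) gives

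$$n_k\big[R(\pi_k)-\nu_{b_k}(R)\big]=n_k^2\big[\phi_k(\pi_{k+1})-\phi_k(\pi_k)\big]-e_k+O(k^{\zeta/2+\delta}),$$

where the $e_k$ are martingale differences with variance $O(k^{3\zeta+2\delta})$.

We sum over $k\le N$ and check that each term on the right contributes $O(N^{1+\zeta-\delta})$ almost surely.

- The indices split into at most $b_N$ runs on which $\phi_k$ is fixed. Since $n_k$ is nondecreasing, summation by parts on each run bounds the total of the first terms by $O(N^{2\zeta+\delta})$.
- The series $\sum_k\operatorname{Var}(e_k)/k^{2(1+\zeta-\delta)}$ converges, since $\zeta-2+4\delta<-1$. The martingale strong law gives $\sum_{k\le N}e_k=o(N^{1+\zeta-\delta})$.
- The error terms sum to $O(N^{1+\zeta/2+\delta})$.

The reward collected in batch $k$ differs from $n_kR(\pi_k)$ by a variable with conditional mean $O(1)$ and conditional variance $O(n_k)$. Whatever the $b_k$ are, these differences also sum to $O(N^{1+\zeta-\delta})$ almost surely.

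The total time $T_N=\sum_{k\le N}n_k$ has order $N^{1+\zeta}$. Hence, almost surely,

$$\frac1{T_N}\sum_{t\le T_N}r_t=\frac1{T_N}\sum_{k\le N}n_k\,\nu_{b_k}(R)+O(N^{-\delta}).$$

An unfinished batch changes the left side by $O(1/N)$. If $b_k\to\infty$, Theorem 2(ii) gives the limit $R^*$. It also gives the stated rate, because the batches with $k\le\sqrt N$ have total weight $O(N^{-1/2})$. If $b_k$ is eventually $b$, the limit is $\nu_b(R)$, and the last claim holds because $\nu_b$ has full support. □

### E. Proof of Theorem 4

(i) Choose $c'<c$ and $R_1'\in(R_1,R_2)$ such that $\sigma=c'\log(R_2/R_1')>1$. Put $\lambda=c'\log k$ and $\phi_k=(R_2/R)^{\lambda}$. For large $k$ we have $\lambda\le b_k-1\le\beta/2$, so (7) gives

$$\mathcal L\phi_k\le\Big(C\lambda-\frac{\lambda\beta}{16}|\nabla U|^2\Big)\phi_k .$$

On the segment from $\pi_k$ to $\pi_{k+1}$, the first three derivatives of $\phi_k$ are at most $C\lambda^3\phi_k(\pi_k)e^{C\lambda|d|}$. The last factor never exceeds a fixed power of $k$, and it is bounded when $|d|\le1/\lambda$. By Theorem 1, the probability that $|d|>1/\lambda$ decays faster than every power of $k$. Taylor's formula therefore gives, conditionally on the past,

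$$E\phi_k(\pi_{k+1})\le\phi_k(\pi_k)\Big[1+\frac{\lambda}{n_k}\Big(C-\frac{\beta}{16}|\nabla U|^2+\frac{C\beta\lambda^2}{\sqrt{n_k}}\Big)\Big].$$

We also have $\phi_{k+1}\le(1+C/k)\phi_k$.

On the part of $\mathcal O$ where $R\le R_2$, the hypothesis and compactness bound $|\nabla U|$ away from zero. There the bracket is at most $1-1/n_k$ for large $k$, which outweighs the factor $1+C/k$. Where $R>R_2$, we have $\phi_k\le1$ and the bracket is bounded. Thus, whenever $\pi_k\in\mathcal O$ and $k$ is large,

$$E\phi_{k+1}(\pi_{k+1})\le\phi_k(\pi_k)+C.$$

Choose $d_0>0$ so that $R$ changes by less than $R_1'-R_1$ over a distance $d_0$. Starting from batch $k_0$, stop when $R(\pi_k)\le R_1'$ or when an update is longer than $d_0$. Until then the policy remains in $\mathcal O$. The stopped process

$$k^{-\sigma}\phi_k(\pi_k)+C\sum_{j>k}j^{-\sigma}$$

is a nonnegative supermartingale. Its initial value tends to zero as $k_0\to\infty$, and it is at least 1 if $R(\pi_k)\le R_1'$. By the maximal inequality, the probability of stopping for this reason tends to zero. By Theorem 1, the probability of any update longer than $d_0$ is $O(\sum_{k\ge k_0}k^{-2})$. This proves (i).

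(ii) Let the actions be 0 and 1, and let the hidden state record the previous $L-1$ actions. Put $\epsilon=2^{-L}$. The reward is 1 if the last $L$ actions, including the current one, are all 1. It is $(1+\epsilon)/2$ if they are all 0, and $\epsilon$ otherwise. Assumptions (A1) and (A2) hold. If $p$ is the probability of action 1, then

$$R(p)=\epsilon+(1-\epsilon)\Big[p^L+\tfrac12(1-p)^L\Big].$$

This function is strictly convex, with $R(0)=(1+\epsilon)/2$, $R(1/2)<3\epsilon$ and $R(1)=1$.

Take $R_1=3\epsilon$ and $R_2=1/4$, and let $\mathcal O$ be the component containing $p=0$. For large $L$ the hypotheses of (i) hold.

Every policy after the first is fully mixed, so with positive probability batch $k_0-1$ uses only action 0. The next policy then has $p\le1/(\epsilon n_{k_0-1})$. If $k_0$ is large, (i) shows that the policy stays in $\mathcal O$ forever with positive probability. On $\mathcal O$ we have $R\le R(0)\le3/5$. The comparison between collected rewards and $n_kR(\pi_k)$ in the proof of Theorem 3 completes the argument. □

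### F. Proofs of the corollaries

*Corollary 1.* Let $m$ range over the disjoint union of the members' message sets. Let $\chi_t(m,a)$ indicate that the member to whom $m$ belongs sees $m$ and chooses $a$. Since the members draw their actions independently given their messages, the variables $\xi_t(m,a)$ have the conditional means and covariances stated in Section A. Moreover, $D_{ma}$ applied to the log-probability of the joint action equals $\xi_t(m,a)$. The functions $R$ and $P_m$ are still smooth, positive and rational. These are the only properties of the model, apart from (A1) and (A2), used in Sections A to D. □

*Corollary 2.* The environment and the register together form a POMDP with positive transition probabilities, to which Theorem 3 applies. It remains to exhibit a memoryless policy of this POMDP that attains the stated bound.

Let $G^*$ be the largest expected total reward over $L+1$ steps, maximized over initial states and history-dependent policies. Then $R^{\rm hist}\le G^*/(L+1)$. Take a deterministic maximizer and condition on its most favorable first message. What remains is a deterministic $L$-step policy. Let $G(s)$ be its expected total reward from state $s$.

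We have $G(s)\le G^*$ for all $s$. The mean of $G(s)$, under a distribution that gives each state weight at least $\rho$, is at least $G^*-1$. Hence $G(s)\ge G^*-1/\rho$ for every $s$.

Repeat this policy in cycles, using the register to hold the messages seen so far in the current cycle. Put $g=(G^*-1/\rho)/L$. Then $g\le1$, and we may assume $g\ge0$, since otherwise the bound is trivial. Let $V$ be zero when the register holds the empty string. Otherwise let $V$ be the expected sum of $r_t-g$ over the rest of the cycle, given the state and the register, in the absence of register errors. Then $|V|\le L$.

Without errors, the conditional mean of $r_t+V_{t+1}-V_t$ is at least $g$ from every state of the combined system. Errors change it by at most $2\eta L$. Averaging under the stationary law gives an average reward of at least

$$g-2\eta L\ \ge\ R^{\rm hist}-\frac1{\rho L}-2\eta L .\qquad\square$$
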